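# A Transformation with $O((n+m)^{3/2})$ Nodes for a Multiple Depot, Multiple Traveling Salesman Problem without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oberlin, Rathinam and Darbha transformed the Multiple Depot, Multiple Traveling Salesman Problem into a single Asymmetric Traveling Salesman Problem, assuming the triangle inequality. Without this assumption, the standard construction for $n$ targets and $m$ depots uses $\Theta(nm)$ nodes. We give an exact transformation with $O((n+m)^{3/2})$ nodes for arbitrary nonnegative costs, each target being visited exactly once. This is asymptotically smaller when $\sqrt n\ll m\ll n^2$. We also prove lower bounds for transformations whose costs are nondecreasing affine functions of the given costs. In this class our size is optimal, up to a constant factor, for $m=\lfloor n/2\rfloor$, and the order $nm$ cannot be improved for $m\le n^{1/250}$.**

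***Index Terms*— Traveling salesman, multiple depots, fixed destinations, exact transformations, lower bounds.**

## I. Introduction

A vehicle that leaves one of several bases must often return to the same base. We model this as follows. Let $V=\{1,\dots,s\}$ with $s=m+n$ and $m,n\ge1$. The vertices $1,\dots,m$ are depots, each with one salesman, and the other $n$ vertices are targets. The edge $(i,j)$ has a cost $C(i,j)\in[0,U]$, with $C(i,i)=0$. Nothing else is assumed about the costs.

A collection of tours is described by its successor map $\pi$, where $\pi(i)=i$ for the depot of an idle salesman. The Multiple Depot, Multiple Traveling Salesman Problem (**MDMTSP**) asks for a permutation $\pi$ of $V$ such that

- every cycle of $\pi$ contains exactly one depot, and
- $C(\pi)=\sum_i C(i,\pi(i))$ is as small as possible.

A permutation with the first property is called a *solution*. It visits every target exactly once. Under the triangle inequality, allowing repeated visits as in [1] gives the same optimum.

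A transformation to a single Asymmetric Traveling Salesman Problem (ATSP) makes every ATSP algorithm available for the MDMTSP. The transformation of Oberlin, Rathinam and Darbha [1] has $n+2m$ nodes. It lets a salesman end at the wrong depot and repairs this by shortcutting. The repair fails without the triangle inequality, for example when some pairs of targets may not be served consecutively.

This paper has two main results.

1. For arbitrary costs, $O((n+m)^{3/2})$ nodes suffice (Theorem 2.1). For $m=\Theta(n)$ this lowers the number of nodes from order $n^2$ to order $n^{3/2}$.
2. Every *monotone affine* transformation, as defined in Section III, needs $\Omega(n\sqrt m)$ nodes if $n\ge 2m$, and $\Omega(nm)$ nodes if $m\le n^{1/250}$ (Theorem 3.1).

The construction also accommodates side constraints. For example, fuel limits with $B$-bit integer data need $O(B(n+m)^{3/2})$ nodes.

### A. Literature Review

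Bellmore and Hong [2] treated a single depot, and Rao [3] treated two depots. GuoXing [4] allowed many depots but did not require a salesman to return to his own. The theorem of [1] enforces this requirement for any number of depots under the triangle inequality. For heterogeneous vehicles, the same authors [5] copy each target for each salesman and apply the transformation of Noon and Bean [6]. This method works for arbitrary costs. To our knowledge, its $\Theta(nm)$ nodes were the best previous bound in that setting. Recent approximation algorithms for many depots [7], [8] concern metric costs and do not give exact transformations.

We use several known tools. The partition of a permutation into monotone subsequences comes from Erdős and Szekeres [9]. Simulating Boolean constraints by a tour goes back to Karp [10]. Checking a permutation with a sorting network [11] is standard, and [12] is a recent use. The lower bounds use the parity argument behind the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [13], and an elementary case of the container method [14], [15]. A related link between monotone projections and faces of polytopes appears in Grochow [16].

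## II. Transformation to a Single ATSP

We speak of vertices and edges in the given problem, and of nodes and arcs in the transformed one. We pass through the Generalized TSP (GTSP). There the nodes are partitioned into clusters, and a tour is a directed cycle containing exactly one node of each cluster.

The first part of our tour will describe a solution and verify it, without reference to the costs. The second part will pay for its edges. The difficulty is to make the two parts agree. We do so by splitting the solution into $O(\sqrt s)$ monotone pieces, each of which is determined by its sets of tails and heads.

**The circuit.** Let $r=\lceil\sqrt s\rceil$ and $W=sU+1$. There are $2r$ colors, with signs $\varepsilon_c=1$ for $c\le r$ and $\varepsilon_c=-1$ for $c>r$. A *certificate* lists in binary, for every $i\in V$, a successor $\pi(i)\in V$, a color $c(i)$, an owner $o(i)\in\{1,\dots,m\}$ and a rank $\rho(i)\in\{0,\dots,n\}$. It is *valid* if the following hold.

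- (V1) $\pi$ is a permutation.
- (V2) $o(i)=i$ for each depot, $o(\pi(i))=o(i)$ for all $i$, and $\rho(\pi(i))=\rho(i)+1$ whenever $\pi(i)$ is a target.
- (V3) If $i<i'$ have the same color $c$, then $\varepsilon_c\pi(i)<\varepsilon_c\pi(i')$.

We build a Boolean circuit $\Phi$, with at most two inputs per gate, that tests validity. It checks the ranges of the numbers and sorts the records $(i,\pi(i),c(i),o(i),\rho(i))$ twice.

The first sort is by $\pi(i)$. Condition (V1) says that the sorted keys are $1,\dots,s$. The $j$-th sorted record then belongs to the predecessor of $j$, so (V2) is checked by comparing it with the record of $j$. The second sort is by $(c(i),i)$, after which (V3) is checked on consecutive records. Batcher's network [11] sorts with $O(s\log^2s)$ comparators, so all this takes $O(s\log^3s)$ gates.

A *wire* is an input of $\Phi$ or the output of a gate. We may assume that every wire meets a gate. We add gates computing the following distinct wires.

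- The wire $x_{i,c}$ is true if $c(i)=c$.
- The wire $y_{j,c}$ is true if the $j$-th record of the first sorted list has color $c$.
- For each $i$, bit position $l\ge0$ and sign $\varepsilon$, one wire is true if bit $l$ of $\pi(i)$ is one and $\varepsilon_{c(i)}=\varepsilon$. This wire has *weight* $\varepsilon W i2^l$.

All other wires have weight zero. Decoding a color into $2r$ indicator wires takes $O(r)$ gates. Hence $\Phi$ has $O(s^{3/2})$ wires and gates. For a valid certificate, the total weight of the true wires is

$$W\sum_i\varepsilon_{c(i)}\,i\,\pi(i). \tag{1}$$

**The GTSP.** Number the wires and gates together from $1$ to $L$. There are three kinds of clusters:

- singletons $\{u_0\},\dots,\{u_L\}$;
- two clusters $[w,\gamma,0]$ and $[w,\gamma,1]$ whenever the wire $w$ is an input or the output of the gate $\gamma$;
- a cluster $[w]$ for each $x$-wire and each $y$-wire $w$.

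The $l$-th wire or gate has a constant number of *options*. An option is a directed path from $u_{l-1}$ to $u_l$ through new nodes, one in each of the clusters prescribed below.

- A wire $w$ has an option for each value $\beta\in\{0,1\}$, except that the output of $\Phi$ has only $\beta=1$. The option visits $[w,\gamma,1-\beta]$ for every gate $\gamma$ meeting $w$. If $\beta=0$ and $[w]$ exists, it also visits $[w]$.
- A gate $\gamma$ has an option for each row of its truth table. It visits $[w,\gamma,\beta_w]$ for each wire $w$ of $\gamma$, where $\beta_w$ is the value of $w$ in that row.

The first arc of the option $\beta=1$ of a wire costs the weight of that wire. All other arcs of options cost zero.

Finally, each cluster $[w]$ receives one more node $\hat w$. For all $i,j,c$ there is an arc

$$\hat x_{i,c}\to\hat y_{j,c}\quad\text{of cost}\quad C(i,j)-\varepsilon_cWij. \tag{2}$$

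Arcs of cost zero lead from $u_L$ to every $\hat x$-node, from every $\hat y$-node to every $\hat x$-node, and from every $\hat y$-node to $u_0$. The total number of nodes is $N=O(L)=O(s^{3/2})$.

**The ATSP.** We apply the transformation of Noon and Bean [6], which keeps the node set. Let $J$ be the number of clusters. Let $\Gamma$ bound the absolute values of the arc costs and depend only on $n,m,U$. Put $M=2N\Gamma+1$.

Join the nodes of each nonsingleton cluster in a directed cycle of cost zero. Move the tail of each GTSP arc to its predecessor on this cycle, leaving it in place in a singleton, and add $M$ to the cost of the arc. Give all missing arcs the cost $2NM$.

Consider a Hamiltonian cycle that avoids the missing arcs and enters each cluster once. It leaves each cluster from the predecessor of its entry node, so its entry nodes form a GTSP tour. Every GTSP tour arises in this way, with its cost increased by $JM$. Any other Hamiltonian cycle costs more than $JM+N\Gamma$. Thus, if the GTSP is feasible,

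$$C^{opt}_{atsp}=C^{opt}_{gtsp}+JM. \tag{3}$$

**Theorem 2.1:** *For all costs in $[0,U]$, the transformed graph has $N=O((n+m)^{3/2})$ nodes and can be built in polynomial time. It satisfies*
$$C^{opt}_{atsp}=C^{opt}_{mdmtsp}+JM,$$
*where $JM$ depends only on $n,m,U$. An optimal solution of the MDMTSP can be read from any optimal ATSP tour in $O(N)$ steps.*

We begin with the passage from solutions to tours.

**Lemma 2.1:** *For every solution $\pi$ there is a GTSP tour of cost $C(\pi)$.*

*Proof:* Let $o(i)$ be the depot on the cycle of $i$, and let $\rho(i)$ be the number of edges from that depot to $i$. Then (V1) and (V2) hold.

To obtain (V3), delete increasing subsequences of length $r$ from $\pi(1),\dots,\pi(s)$ as long as possible. At most $s/r\le r$ are deleted, and each receives its own positive color. Label each remaining entry by the length of the longest remaining increasing subsequence that ends there. The labels are smaller than $r$, and entries with equal labels form a decreasing subsequence. Each label receives its own negative color.

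Evaluate $\Phi$ on this certificate and follow the corresponding options from $u_0$ to $u_L$. This visits every cluster once, except the clusters $[w]$ of true wires. Visit these in the order
$$\hat x_{1,c(1)},\ \hat y_{\pi(1),c(1)},\ \dots,\ \hat x_{s,c(s)},\ \hat y_{\pi(s),c(s)},$$
and return to $u_0$. The multiples of $W$ in (1) and (2) cancel, leaving $C(\pi)$. ■

**Proposition 2.1:** *Every GTSP tour has the following properties.*

1. *Its options describe a valid certificate, whose permutation $\pi$ is a solution.*
2. *Its arcs of type (2) define a permutation $\mu$ of $V$ that maps each color class onto the same set as $\pi$ does.*
3. *Its cost is $C(\mu)+W\Delta$, where $\Delta=0$ if $\mu=\pi$, and $\Delta\ge1$ otherwise.*

*Proof:* Starting at $u_0$, the tour must take one option of each wire and gate. After $u_L$ it visits only nodes $\hat w$ until it returns to $u_0$.

Of the two clusters $[w,\gamma,0]$ and $[w,\gamma,1]$, the option of $w$ visits one and the option of $\gamma$ visits one. These must be different clusters, so the two options give $w$ the same value. The options therefore describe an accepting computation of $\Phi$. By (V2), the owner is constant on each cycle of $\pi$, so a cycle has at most one depot. The rank cannot increase all the way around a cycle, so it has at least one. This proves property 1.

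The options visit $[w]$ exactly when $w$ is false. The rest of the tour therefore visits precisely the nodes $\hat x_{i,c(i)}$ and $\hat y_{\pi(i),c(i)}$ for $i\in V$. It alternates between the two kinds, and the arcs (2) preserve color. This proves property 2.

By (1) and (2), the cost is $C(\mu)+W\Delta$ with the integer
$$\Delta=\sum_i\varepsilon_{c(i)}\,i\,\bigl(\pi(i)-\mu(i)\bigr).$$
Suppose that $i<i'$ have color $c$ and $\varepsilon_c\mu(i)>\varepsilon_c\mu(i')$. Exchanging $\mu(i)$ and $\mu(i')$ lowers $\Delta$ by $(i'-i)\varepsilon_c(\mu(i)-\mu(i'))\ge1$. Repeating this ends at the only permutation with property 2 that has no such pair. By (V3) that permutation is $\pi$, for which $\Delta=0$. ■

**Lemma 2.2:** *In an optimal GTSP tour, $\mu$ is a solution of the MDMTSP and $C(\mu)=C^{opt}_{gtsp}$.*

*Proof:* By Lemma 2.1, the tour costs at most $sU<W$. Proposition 2.1 now gives $\Delta=0$ and $\mu=\pi$. ■

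Lemmas 2.1 and 2.2, together with (3), prove Theorem 2.1. The permutation $\mu$ is found in one pass over the ATSP tour.

### A. Side Constraints

Let $A_1,\dots,A_b$ be $s\times s$ matrices with entries in $\{0,1\}$. Let $\Psi$ be a Boolean circuit with $g$ inputs and gates in total, again with at most two inputs per gate. It reads the numbers $\pi(i)$, the bits $A_t(i,\pi(i))$, and some auxiliary bits. Call a solution *admissible* if $\Psi$ accepts it for some choice of the auxiliary bits.

**Corollary 2.1:** *If an admissible solution exists, the problem of finding a cheapest one has an exact transformation to an ATSP with $O((b+1)s^{3/2}+g)$ nodes.*

*Proof:* Add claimed bits $\beta_1(i),\dots,\beta_b(i)$ to the record of $i$. Let $\Phi$ also require that $\Psi$ accept, with the claimed bits in place of $A_t(i,\pi(i))$.

For each $t$, add a wire $x^t_{i,c,\beta}$ that is true when $c(i)=c$ and $\beta_t(i)=\beta$. Add a wire $y^t_{j,c,\beta}$ that tests the same condition for the predecessor of $j$. Treat these as $x$-wires and $y$-wires. In place of (2), include the arc $\hat x^t_{i,c,\beta}\to\hat y^t_{j,c,\beta}$ exactly when $A_t(i,j)=\beta$, at cost $-\varepsilon_cWij$. Multiply all wire weights by $b+1$. The number of nodes is as stated.

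A tour now defines permutations $\mu,\mu_1,\dots,\mu_b$ and costs $C(\mu)+W(\Delta+\Delta_1+\dots+\Delta_b)$, where $\Delta_t$ is defined from $\mu_t$ as $\Delta$ was from $\mu$. Since $\pi$ is monotone on every subset of a color class, $\Delta_t\ge1$ unless $\mu_t=\pi$. As in Lemma 2.1, each admissible solution gives a tour of the same cost, which is below $W$. In an optimal tour all these permutations therefore equal $\pi$. The arcs used then show that the claimed bits are correct, so $\pi$ is admissible. ■

For example, suppose that the fuel used on each edge and the fuel of each salesman are nonnegative $B$-bit integers. Let the matrices $A_t$ hold the bits of the consumption, and let the auxiliary bits give the fuel on departure from each vertex. One sort by $\pi(i)$ checks all the fuel balances with $g=O((B+\log s)s\log^2s)$. Hence $O(Bs^{3/2})$ nodes suffice.

### B. Few Violations of the Triangle Inequality

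The next statement combines the ideas of [1] and [5]. Call a depot $i$ *bypassable* if $C(u,i)+C(i,v)\ge C(u,v)$ for all distinct targets $u,v$.

**Proposition 2.2:** *If at most $k$ depots are not bypassable, there is an exact transformation with at most $n\min\{k+1,m\}+m$ nodes.*

*Proof:* Put the bypassable depots in one class, and every other depot in a class of its own. Write $\bar\imath$ for the class of $i$. Each target $v$ becomes a cluster with a node $(v,z)$ for each class $z$. Add singleton clusters $d_1,\dots,d_m$, indexed cyclically. The arcs are

- $(u,z)\to(v,z)$ for $u\ne v$, of cost $C(u,v)$;
- $d_i\to(v,\bar\imath)$ of cost $C(i,v)$, and $(v,\bar\imath)\to d_{i+1}$ of cost $C(v,i)$;
- $d_i\to d_{i+1}$ of cost zero, if $m>1$.

Concatenating the tours of a solution gives a GTSP tour of the same cost.

Conversely, cut a GTSP tour at the nodes $d_i$, and read a piece from $d_i$ to $d_{j+1}$ as a route from depot $i$ to depot $j$. Then $\bar\imath=\bar\jmath$, and a route without targets has $j=i$. The routes form disjoint cycles covering $V$. If a cycle has several depots, they are all bypassable and no two are adjacent. Bypassing all but one does not increase the cost. The Noon–Bean transformation completes the proof. ■

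In the setting of [1] we have $k=0$, which gives $n+m$ nodes.

## III. Lower Bounds on the Number of Nodes

Fix $n$ and $m$, and let $E$ be the set of edges $(i,j)$ with $i\ne j$. A *monotone affine transformation* is a complete directed graph on $N$ nodes in which each arc $a$ has a cost $\alpha_a+\langle\lambda_a,C\rangle$. Here $\alpha_a\in\mathbb R$ and $\lambda_a\in\mathbb R_{\ge0}^E$ are fixed. We require only that $C^{opt}_{atsp}-C^{opt}_{mdmtsp}$ be the same constant for all $C\in[0,1]^E$.

The transformation of Theorem 2.1 is of this kind. So is that of Proposition 2.2 when every depot is given its own class.

**Theorem 3.1:** *Every monotone affine transformation satisfies the following.*

1. *If $n\ge2m$, then $N\ge n\sqrt m/1400$.*
2. *If $m\le n^{1/250}$ and $n$ exceeds an absolute constant, then $N\ge nm/4200$.*

The least possible $N$ in this class is therefore $\Theta(n^{3/2})$ for $m=\lfloor n/2\rfloor$, and $\Theta(nm)$ for $m\le n^{1/250}$.

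Fix such a transformation. For a set $T$ of arcs, put $\lambda(T)=\sum_{a\in T}\lambda_a$. Let $\chi^\pi\in\{0,1\}^E$ be the incidence vector of a solution $\pi$, and let $P$ be the convex hull of these vectors.

Let $C_0$ be $1/2$ on edges between targets and $1/4$ on all other edges. Every solution costs $n/2$ under $C_0$. Let $\omega$ denote the arc costs obtained from $C_0$, and call a Hamiltonian cycle *best* if it minimizes $\omega$. For any $D\in\mathbb R^E$, apply the transformation to $C_0+\eta D$ with $\eta>0$ small. This gives
$$\min_{T\text{ best}}\langle\lambda(T),D\rangle=\min_\pi\langle\chi^\pi,D\rangle .$$
Hence the vectors $\lambda(T)$ of the best cycles have convex hull $P$. In particular, each vertex $\chi^\pi$ of $P$ equals $\lambda(T)$ for some best $T$. Give the arcs distinct powers of two as secondary costs $\zeta$, and let $T_\pi$ be such a cycle with $\zeta(T_\pi)$ smallest.

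An arc *carries* the edges in the support of $\lambda_a$. It is *simple* if it carries exactly one edge. The arcs of $T_\pi$ carry all edges of $\pi$ and no others. A set of simple arcs is *rigid* if, for some $\pi$, it lies in $T_\pi$ and its arcs carry edges of pairwise different tours of $\pi$.

**Lemma 3.1:** *For node sets $X,Y$ of size $q\ge1$, at most $4^q$ rigid sets have tail set $X$ and head set $Y$.*

*Proof:* List these sets as $R_1,\dots,R_t$ in increasing lexicographic order of $(\omega,\zeta)$. Let $\pi_i$ witness the rigidity of $R_i$, and put $T_{ij}=(T_{\pi_i}\setminus R_i)\cup R_j$.

Suppose that $j<i$ and $T_{ij}$ is a Hamiltonian cycle. Then it is best, so $\omega(R_j)=\omega(R_i)$ and $\zeta(T_{ij})<\zeta(T_{\pi_i})$. The vector $\lambda(T_{ij})\in P$ is at least one on every edge of $\pi_i$ not carried by $R_i$. Every solution in a convex combination giving $\lambda(T_{ij})$ must contain these edges.

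Each tour of $\pi_i$ has lost at most one edge, so it is intact or has become a single path containing its depot. Since no cycle may contain two depots, the only completion to a solution closes each path on itself. Thus $\lambda(T_{ij})=\chi^{\pi_i}$, contradicting the choice of $T_{\pi_i}$.

Let $H_{ij}$ be one if $T_{ij}$ is a Hamiltonian cycle, and zero otherwise. We have shown that $H$ is triangular with unit diagonal, so it has rank $t$ over $\mathbb F_2$.

The set $R_j$ defines a bijection $\phi_j:X\to Y$. The paths of $T_{\pi_i}\setminus R_i$, some of which may be single nodes, define a bijection $\psi_i:Y\to X$. Fix $x_0\in X$, and count the pairs $(X',Y')$ with
$$x_0\in X'\subseteq X,\qquad \phi_j(X')=Y',\qquad \psi_i(Y')=X'.$$
If $T_{ij}$ has $\ell$ cycles, there are $2^{\ell-1}$ such pairs, which is $H_{ij}$ modulo two. This expresses $H$ as a product of two matrices whose inner index $(X',Y')$ takes at most $4^q$ values. Hence $t\le4^q$. ■

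We next show that many rigid sets are needed. Assume $n\ge2m$, and put $h=\lfloor n/(2m)\rfloor$ and $p=mh\ge n/4$. Give each salesman a fixed number of slots, at least $2h$ each and $n$ in total. Fill the slots with a uniformly random ordering of the targets, obtaining a solution $\pi$.

For each *position* $(k,\tau)$ with $1\le k\le m$ and $1\le\tau\le h$, *mark* the edge from slot $2\tau-1$ to slot $2\tau$ of salesman $k$. Choose an arc $a_{k,\tau}\in T_\pi$ that carries it. Since $n(n-1)\cdots(n-v+1)\ge(n/e)^v$,

$$\Pr[\,v\text{ given slots hold prescribed targets}\,]\le(e/n)^v. \tag{4}$$

**Lemma 3.2:** *If $n\ge15$, the expected number of positions at which $a_{k,\tau}$ is not simple is at most $110N^2/n^2$.*

*Proof:* Fix an arc carrying a set $S$ of at least two edges. It can contribute only if $S$ includes an edge between targets and $S\subseteq\pi$. Assume that this is possible.

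Suppose that $S$ touches $v$ targets and has $d$ connected components without a depot. Each such component is a path on at least two targets. Put $u=v-d$. Then $v\le2u$. Also $u\ge2$: every component contributes at least one to $u$, and if there is only one component, it has either a depot and at least two targets, or at least three targets.

A component with a depot determines the slots of its targets. Any other component has at most $n$ placements. By (4),
$$\Pr[S\subseteq\pi]\le n^d(e/n)^v\le(e^2/n)^u.$$
Marked edges are vertex disjoint, so $S$ contains at most $v/2\le u$ of them. The expected contribution of the arc is at most $u(e^2/n)^u\le2e^4/n^2<110/n^2$. Sum over the arcs. ■

A *$\Lambda$-table* assigns to every simple arc a list of at most $\Lambda$ salesmen. It *fits* $\pi$ if, for at least $p/2$ positions $(k,\tau)$, the arc $a_{k,\tau}$ is simple and has $k$ on its list.

**Lemma 3.3:** *Suppose that a fixed family of at most $2^h$ $\Lambda$-tables contains one that fits $\pi$ with probability at least $1/2$. Then $N\ge nm/(1400\sqrt\Lambda)$.*

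*Proof:* Put $q=\lceil m/4\rceil$ and $t=\lceil h/4\rceil$. If a table fits, at least $t$ values of $\tau$ each have at least $q$ of the fitting positions. Otherwise there would be fewer than $hm/4+hm/4=p/2$ such positions. For each of these values of $\tau$, the arcs at $q$ fitting positions form a rigid set.

Record the table, $t$ such values of $\tau$, their rigid sets, and the salesman of each arc. By Lemma 3.1 there are at most
$$2^h\cdot2^h\cdot\left[\binom Nq^2 4^q\Lambda^q\right]^t$$
records. Each prescribes the targets in $2qt$ slots. By (4) and $\binom Nq\le(eN/q)^q$,
$$\frac12\le4^h\left(\frac{4e^4\Lambda N^2}{q^2n^2}\right)^{qt}.$$
Since $h\le4qt$, taking roots gives $N\ge qn/(e^2\sqrt{2048\Lambda})\ge nm/(1400\sqrt\Lambda)$. ■

*Proof of Theorem 3.1:* Suppose that the bound in either part fails. Then $n\ge15$. Moreover $110N^2/n^2\le p/16$, because $m\le p$ in part 1 and $m^2\le n\le4p$ in part 2. Lemma 3.2 and Markov's inequality give

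$$\Pr[\text{at most }p/4\text{ positions have a nonsimple arc}]\ge3/4. \tag{5}$$

For part 1, use the single table that lists all $m$ salesmen for every simple arc. Lemma 3.3 with $\Lambda=m$ gives a contradiction.

For part 2 we construct a family of $9$-tables. Let $\Omega$ be the set of pairs $(a,k)$ of a simple arc and a salesman, so $|\Omega|\le mN^2$. Call a $10$-tuple from $\Omega$ *forbidden* if its salesmen are distinct but its arcs do not form a rigid set of size ten. The set
$$I_\pi=\{(a_{k,\tau},k):a_{k,\tau}\text{ is simple}\}$$
contains no forbidden tuple. For $K\subseteq\Omega$, let $S(K)$ be the set of arcs that occur in $K$ with at least ten salesmen. Put
$$\theta=2^{-19},\qquad \gamma=\theta/m^2,\qquad \delta=\gamma^{100}/(2m^{10}).$$

*Step 1: If $|S(K)|>\theta n^2$, at least a fraction $\delta$ of the tuples in $K^{10}$ are forbidden.*

Since $N\le nm$, we have $|S(K)|\ge\gamma N^2$. Two applications of Jensen's inequality give at least $\gamma^{100}N^{20}$ node sequences $(x_1,\dots,x_{10},y_1,\dots,y_{10})$ with $(x_i,y_j)\in S(K)$ for all $i,j$. This collection is closed under permuting the $y_j$.

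If the arcs $(x_i,y_i)$ form a rigid set of size ten, their tails are distinct and so are their heads. By Lemma 3.1, at most $4^{10}<10!/2$ permutations of the heads give a rigid set. Hence at least half of the sequences do not give a rigid set of size ten. The arcs of each such sequence can be assigned distinct salesmen within $K$, which yields a forbidden tuple. Dividing by $|K|^{10}\le m^{10}N^{20}$ proves the claim.

*Step 2: There is a family of at most $2^h$ sets $K$ with $|S(K)|\le\theta n^2$ such that every $I_\pi$ lies in one of them.*

Start with $K=\Omega$, and shrink $K$ as follows while $|S(K)|>\theta n^2$. For a sequence $\sigma$ of $j\le10$ elements of $K$, let $f(\sigma)$ be the probability that appending $10-j$ independent uniform elements of $K$ gives a forbidden tuple.

Choose a longest sequence $\sigma$ from $I_\pi$ with $f(\sigma)\ge\delta(1-j/20)$, where $j$ is its length. The empty sequence qualifies by Step 1. No sequence of length ten qualifies, so $j\le9$. Put
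$$K'=\{z\in K:f(\sigma z)<\delta(1-(j+1)/20)\}.$$
Maximality gives $I_\pi\subseteq K'$. Since $f(\sigma)$ is the average of $f(\sigma z)$ over $z\in K$, we have $|K\setminus K'|\ge\delta|K|/20$. Replace $K$ by $K'$.

The process stops after $O(\delta^{-1}\log n)$ rounds. In each round, $K'$ is determined by $K$ and a sequence of at most nine elements of $\Omega$. The number of possible final sets is therefore $2^{O(m^{210}\log^2n)}$. For large $n$ this is at most $2^h$, because $h\ge n/(4m)$ and $m\le n^{1/250}$.

*Step 3: The tables.*

For each final set $K$, give the arcs of $S(K)$ empty lists. Give every other simple arc the salesmen with which it occurs in $K$. This is a $9$-table.

The arcs of $S(K)$ carry at most $\theta n^2$ edges. By (4) and a union bound, the probability that these include at least $p/4$ marked edges for some final $K$ is at most
$$2^h\,2^p\,(\theta e^2)^{p/4}\le4^p\,2^{-4p}\le1/4.$$
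Together with (5), this shows that with probability at least $1/2$, the table of a final set containing $I_\pi$ fits $\pi$. Lemma 3.3 gives $N\ge nm/4200$, a contradiction. ■

## IV. Conclusions

For arbitrary nonnegative costs, the MDMTSP has an exact transformation to an ATSP with $O(\min\{nm,(n+m)^{3/2}\})$ nodes. Among monotone affine transformations, this order is optimal for $m\le n^{1/250}$ and for $m=\lfloor n/2\rfloor$. In particular, no transformation in this class retains the linear size of [1] for all $n$ and $m$ once the triangle inequality is dropped.

The results are asymptotic. The circuit introduces large constants, and we make no claim about the performance of ATSP solvers on the transformed graph. Two questions remain open: whether $n\min\{m,\sqrt n\}$ is the correct order for every $m\le n/2$, and whether transformations outside the monotone affine class can be smaller.
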